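\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\WTP}{\mathit{WTP}}
\newcommand{\Full}{\mathrm{FULL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Grouping for DAOs in Public Good Auctions Is NP-Hard from Three Levels On}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Grouping for DAOs Is NP-Hard from Three Levels On}
\institute{}
\maketitle

\begin{abstract}
A decentralized autonomous organization (DAO) that splits the price of a public good equally can bid more, and exclude fewer members, if its members form subgroups. For known values, Chen and Zhou computed the two-level grouping with the highest bid in polynomial time and asked what happens with more levels. We show that their result cannot be extended by even one level unless $\mathrm{P}=\mathrm{NP}$: maximizing the bid of a three-level DAO is strongly NP-hard.

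The same threshold holds for non-excludability. At a given price, the two-level grouping that serves the most members can be found in polynomial time. With three levels, it is NP-hard to tell whether all $n$ members or at most $n^\gamma$ of them can be served, for any fixed $\gamma>0$. With four or more levels, it is NP-hard to tell all members from a single one.

In contrast, we give a polynomial-time approximation scheme for the highest bid, both for every fixed number of levels and when the number of levels is unrestricted. From three levels on, no fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Smart contracts let many people pool their money and enter an auction as one bidder. The best-known case is ConstitutionDAO, which was formed in 2021 to bid on a copy of the United States Constitution. The item in such an auction is a public good for the members of the winning DAO, so the DAO needs rules for how much to bid, who pays and who gets access.

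Bahrani, Garimidi and Roughgarden \cite{BGR} proposed that a DAO bid the largest amount that some set of its members can split equally. Members who cannot afford the final equal share are excluded. Chen and Zhou \cite{CZ} observed that small members can respond by forming a subgroup, which acts as one member and applies the same rule internally. They proved that some optimal two-level grouping is {\em continuous}, meaning that its subgroups are intervals in the order of values. This led them to an $O(n^3)$-time algorithm for the highest bid.

Nothing prevents a subgroup from having subgroups of its own, and \cite{CZ} leaves such hierarchies as an open question. If optimal hierarchies were continuous too, one could hope to optimize them by dynamic programming over intervals. We show that both the structure and the tractability end at two levels, and we determine what can still be approximated.

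\subsection{Our Contributions}

As in the grouping problem of \cite{CZ}, the members' values are known and listed one by one, and we do not consider incentives. Section~\ref{s2} gives the model, and Table~\ref{tab} summarizes the results.

In Section~\ref{s3}, we give a six-member DAO on which three levels beat every continuous hierarchy by a factor of at least $6/5$. We then prove our main lower bound: it is NP-complete to decide whether three levels let a DAO bid the sum of its members' values. For four or more levels, hardness can be read off a recent construction of Kobayashi, Lin and Swernofsky \cite{KLS} for a scheduling problem, and we claim no novelty for that case. Our reduction is a different one, and it closes the gap between their four levels and the two levels of \cite{CZ}.

In Section~\ref{s4}, we maximize the number of members who get access at a given price. This is easy with two levels, although the optimal grouping of \cite{CZ} may serve one member when all could be served. With three levels it is NP-hard to approximate within $n^{1-\gamma}$ for any fixed $\gamma>0$. With more levels it is NP-hard to beat the trivial factor $n$. Both lower bounds hold even if the DAO wins without any grouping.

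In Section~\ref{s5}, we show that the hardness of the highest bid cannot be strengthened to a constant factor. For every fixed number of levels and fixed $\eps>0$, a $(1-\eps)$-optimal hierarchy can be found with $n^{1+o(1)}$ arithmetic operations. A second polynomial-time scheme handles an unrestricted number of levels. There, deleting one member of negligible value can halve the optimum, so the usual step of discarding small items is unavailable.

\begin{table}
\centering
\caption{Optimizing over hierarchies with $d$ levels. Every approximation scheme in the table is for the highest bid. The last column assumes $\mathrm{P}\ne\mathrm{NP}$.}\label{tab}
\begin{tabular}{l|l|l|l}
levels & highest bid, exactly & scheme, fixed $\eps$ & most members served\\ \hline
$d=2$ & $O(n^3)$ \cite{CZ} & $n^{1+o(1)}$ & exactly in $O(n^4)$\\
$d=3$ & strongly NP-hard & $n^{1+o(1)}$ & no factor $n^{1-\gamma}$\\
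fixed $d\ge4$ & strongly NP-hard (via \cite{KLS}) & $n^{1+o(1)}$ & no factor below $n$\\
$d=\infty$ & strongly NP-hard (via \cite{KLS}) & $n^{O(1)}$ & no factor below $n$
\end{tabular}
\end{table}

\subsection{Related Work}

\noindent\textbf{DAOs in Auctions.}
The mechanism of \cite{BGR} is incentive compatible and approximates the optimal welfare within a harmonic factor. Subgroups were introduced in \cite{CZ}, where it is also shown that the optimal two-level grouping serves everyone whom the ungrouped DAO serves. The exchange argument behind their continuity theorem remains valid for the lowest subgroups of a hierarchy, and we use it as Lemma~\ref{lem:uncross}.

\smallskip
\noindent\textbf{Hardness of Periodic Scheduling.}
Trees that split a unit equally at every node appear as tree schedules \cite{BDP} and as natural exact covering systems \cite{GGRS}. Encoding literals by primes goes back to Mok et al.\ \cite{MRTV}, who proved that scheduling with exact periods is NP-hard. Kleinberg and Mishra \cite{KM} proved hardness for pinwheel instances of density one, and \cite{KLS} made this hardness strong by marking triangles with primes. We borrow the use of primes from these works. None of them restricts the height of a tree, whereas the hardness of our instances comes entirely from that restriction.

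\smallskip
\noindent\textbf{Approximate Scheduling.}
It is known that small frequencies can be rounded to a few families of powers of two and then scheduled with little loss \cite{BNP,G+}. Lemma~\ref{lem:binary} is a covering version of this idea. The approximation scheme of \cite{KM} enumerates schedules for the frequent tasks and tests the others by their total density, and our second scheme ends with a similar test. Their problem is a packing problem over arbitrary schedules, and their scheme does not produce a hierarchy.

\section{Preliminaries}\label{s2}

A DAO $G=[n]$ has members with positive rational values $v_1\ge\dots\ge v_n$. A {\em $d$-level hierarchy} is a rooted tree of height at most $d$ whose leaves are the members. We allow $d=\infty$. The willingness to pay of a leaf is its value. A node whose children have willingness to pay $\WTP^1\ge\dots\ge\WTP^k$ has willingness to pay $\max_j j\cdot\WTP^j$, and the DAO bids that of the root.

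If the DAO wins at price $P>0$, the root is charged $P$. An internal node that is charged $p$ finds $j^*=\max\{j\mid j\cdot\WTP^j\ge p\}$ and charges $p/j^*$ to each of its first $j^*$ children. The members who are charged are {\em served}, that is, they get access. The cases $d=1$ and $d=2$ are the models of \cite{BGR} and \cite{CZ}.

Let $\opt_d$ be the highest bid of a $d$-level hierarchy. For $0<P\le\opt_d$, let $\acc_d(P)$ be the largest number of members served at price $P$ by a $d$-level hierarchy that bids at least $P$.

It is convenient to keep only the members who pay. A {\em tree} will be a rooted tree whose leaves are distinct members, not necessarily all of them. The {\em degree} of a node is its number of children. At price $P$, the {\em share} of a node is $P$ divided by the product of the degrees of its proper ancestors. The shares of the leaves sum to $P$.

\begin{definition}
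A tree {\bf pays} $P$ if, at price $P$, the share of every leaf is at most its value. A {\bf flat group} is a tree of height at most one.
\end{definition}

A tree that pays $P$ also pays every lower price, and contracting nodes of degree one changes no leaf's share. The next two lemmas are proved in Appendix~\ref{appA}.

\begin{lemma}\label{lem:tree}
If a $d$-level hierarchy bids at least $P$, then the members it serves at price $P$ are the leaves of a subtree that pays $P$. Conversely, any tree of height at most $d$ that pays $P$ extends to a $d$-level hierarchy that bids at least $P$ and serves all leaves of the tree at price $P$.
\end{lemma}

Thus it suffices to study trees, and $v_1\le\opt_d\le\sum_i v_i$.

\begin{lemma}[after \cite{CZ}]\label{lem:uncross}
Suppose that disjoint flat groups of sizes $b_1,\dots,b_k$ pay $t_1,\dots,t_k$, where $t_1/b_1\ge\dots\ge t_k/b_k$. Then so do the consecutive intervals of sizes $b_1,\dots,b_k$ that start from member $1$.
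\end{lemma}

\section{Three-Level DAOs and Their Hardness}\label{s3}

\subsection{Continuity Fails}

Call a hierarchy {\em continuous} if the members below each node form an interval of $[n]$. Consider the values $6,4,4,4,3,3$. The last two members together can match the first, and these three together can match the middle three. So the hierarchy $\{\{1,\{5,6\}\},\{2,3,4\}\}$ bids the full value $24$.

\begin{proposition}\label{prop:cross}
For the values $6,4,4,4,3,3$ we have $\opt_3=24$, while every continuous hierarchy, with any number of levels, bids at most $20$.
\end{proposition}

In this example, divisibility decides which members belong together. The reduction builds on this effect.

\subsection{The Reduction}\label{s3.2}

Let $\Full_d$ be the following problem. We are given a DAO with values $v_i=1/m_i$, where the positive integers $m_i$ are written in unary and $\sum_i v_i$ is an integer. We must decide whether $\opt_d=\sum_i v_i$.

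We reduce from the satisfiability of CNF formulas $\varphi$ with the following properties, which is NP-hard by a standard transformation (Appendix~\ref{appB}).
\begin{itemize}
\item[(F1)] Every clause has one to three literals, on distinct variables.
\item[(F2)] Every variable occurs at most three times.
\item[(F3)] Any two clauses have at most one literal in common.
\end{itemize}

An {\em occurrence} is a pair $o=(C,\ell)$ of a clause and one of its literals. Let $O(C)$, $O(\ell)$ and $O(x)=O(x^+)\cup O(x^-)$ be the sets of occurrences of a clause $C$, a literal $\ell$ and a variable $x$, where $x^+$ and $x^-$ are the two literals of $x$. Give every literal $\ell$ a prime $s_\ell$ and every occurrence $o$ a prime $q_o$. We use distinct consecutive primes starting from $5$, with {\em every $q_o$ larger than every $s_\ell$}. For $o=(C,\ell)$, write $s_o=s_\ell$.

A {\em class} with denominator $m$ and total value $\mu$ consists of $\mu m$ members of value $1/m$. The DAO $G_\varphi$ has the following members.
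\begin{itemize}
\item For each clause $C$, a class with
\[ m_C=\prod_{o\in O(C)}s_oq_o,\qquad \mu_C=\sum_{o\in O(C)}\Big(2-\frac1{s_o}-\frac1{q_o}\Big)-1 . \]
\item For each variable $x$, a class with
\[ m_x=s_{x^+}s_{x^-}\prod_{o\in O(x)}q_o,\qquad \mu_x=1+\sum_{o\in O(x)}\frac1{q_o} . \]
\item For each occurrence $o$, one {\em spare member} of value $1/s_o$.
\end{itemize}
If $\varphi$ has $N$ variables, each denominator is a product of at most six primes of size $O(N\log N)$. Hence $G_\varphi$ has polynomial size. Its total value is the integer $P_0=N+\sum_C(2|C|-1)$.

\subsection{Analysis of the Reduction}

A {\em bin} is a tree of height at most two in which, at price $1$, the share of every leaf equals its value.

Intuitively, a clause class would like to fill almost all of two bins for each of its occurrences, one of degree $s_o$ and one of degree $q_o$. It is one unit short, so some occurrence must use a single bin of degree $s_oq_o$. Only the class of the corresponding variable can complete that bin, at an extra cost of $1/s_o$. The variable class has one unit for such costs. Since $s_{x^+}$ and $s_{x^-}$ are coprime, it cannot divide this unit between its two literals.

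\begin{lemma}\label{lem:bins}
(a) If $\varphi$ is satisfiable, then $G_\varphi$ can be partitioned into bins.

(b) Add to $G_\varphi$ any members with values of the form $1/m$, where the integers $m$ are divisible by no $s_\ell$ and no $q_o$. If the resulting DAO can be partitioned into bins, then $\varphi$ is satisfiable.
\end{lemma}

Padding the total value to a prime forces the children of the root to be bins. This gives our main theorem. All results of this section are proved in Appendix~\ref{appB}.

\begin{theorem}\label{thm:three}
$\Full_3$ is NP-complete.
\end{theorem}

The remaining cases follow from known work.

\begin{proposition}[implicit in \cite{KLS}]\label{prop:kls}
$\Full_d$ is NP-hard for every $4\le d\le\infty$.
\end{proposition}

\begin{corollary}\label{cor:strong}
For every $3\le d\le\infty$, computing $\opt_d$ is NP-hard even for integer values written in unary. Unless $\mathrm{P}=\mathrm{NP}$, it has no fully polynomial-time approximation scheme.
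\end{corollary}

\section{Least-excludable Hierarchies}\label{s4}

A DAO that will win anyway may prefer to serve as many members as it can. This differs from maximizing the bid, even with two levels. Let $n\ge3$, let member $1$ have value $2P$, and let the others have value $P/(2(n-1))$ each. The highest bid is $2P$, and the algorithm of \cite{CZ} returns a single subgroup, which serves only member $1$ at price $P$. The grouping $\{\{1\},\{2,\dots,n\}\}$ serves everyone.

With two levels, a different dynamic program repairs this. With more levels, no efficient algorithm comes close unless $\mathrm{P}=\mathrm{NP}$, as the next theorem shows. It is proved in Appendix~\ref{appC}.

\begin{theorem}\label{thm:access}
(a) For $0<P\le\opt_2$, a two-level hierarchy that serves $\acc_2(P)$ members can be found with $O(n^4)$ operations.

(b) For every fixed $\gamma\in(0,1)$, it is NP-hard to distinguish $\acc_3(P)=n$ from $\acc_3(P)\le n^\gamma$.

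(c) For every $4\le d\le\infty$, it is NP-hard to distinguish $\acc_d(P)=n$ from $\acc_d(P)=1$.

Parts (b) and (c) hold even when $v_1>P$, so that every hierarchy bids more than $P$.
\end{theorem}

A winning hierarchy always serves someone, so the gap in (c) is the largest possible. For (c), we add a rich member who can either pay everything alone or pay at most half. This uses up a level. For (b) there is no level to spare, so we also add a crowd of very small members. Serving even one of them forces the root to have a large degree, which limits what the rich member can contribute.

\section{Nearly Optimal Hierarchies}\label{s5}

We now return to the highest bid. Both of our algorithms use the fact that the leaves below a node of large degree have small shares, and can therefore be reorganized with little loss. The proofs are in Appendix~\ref{appD}.

\subsection{A Fixed Number of Levels}

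We show that some nearly optimal tree has polylogarithmic degrees everywhere above its lowest subgroups. After rounding, there are only $n^{o(1)}$ possibilities for the amounts that these subgroups must pay. Lemma~\ref{lem:uncross} lets us test each possibility by dynamic programming.

\begin{theorem}\label{thm:fixed}
For every integer $d\ge2$ and every $\eps\in(0,1/2)$, a $d$-level hierarchy that bids at least $(1-\eps)\opt_d$ can be found with
\[ n\cdot\exp\big(O(d^3\eps^{-1}(\log\log(n+2)+\log(1/\eps))^2)\big) \]
arithmetic operations. This is $n^{1+o(1)}$ for fixed $d$ and $\eps$.
\end{theorem}

\subsection{An Unrestricted Number of Levels}

Deep hierarchies are fragile. The values $2^{-1},2^{-2},\dots,2^{-k},2^{-k}$ have $\opt_\infty=1$, attained by a binary tree. Without the last member, $\opt_\infty$ drops to $1/2$. Indeed, the values are then distinct powers of two. Since $j2^{1-j}\le1$ for all $j\ge1$, induction shows that the willingness to pay of each node is just the largest value below it.

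Our algorithm therefore builds the tree exactly, from the largest member down, while only a bounded number of nodes are waiting to be filled. If an optimal tree ever becomes too wide for this, then its small members carry much value compared with their individual sizes. Lowering the price slightly frees enough of that value to fill every waiting node.

\begin{theorem}\label{thm:unbounded}
For every $\eps\in(0,1/2)$, a hierarchy that bids at least $(1-\eps)\opt_\infty$ can be found with $(n+1)^{\mathrm{poly}(1/\eps)}$ arithmetic operations.
\end{theorem}

For fixed parameters, both algorithms work with rationals of polynomial length, so they run in polynomial time.

\section{Future Directions}

Our results place the boundary of exact optimization between two and three levels, for both the bid and the number of members served. Several questions remain. We do not know whether the exponent in Theorem~\ref{thm:unbounded} can be made independent of $\eps$, or whether there is a polynomial-time scheme when $d$ is part of the input. Proposition~\ref{prop:cross} gives only a lower bound on the loss from continuity, and the exact worst case is open. Finally, the instances of Theorem~\ref{thm:access} leave no slack in the price. It would be interesting to know whether a small subsidy makes the least-excludable hierarchy tractable.

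\appendix

\section{Missing Proofs for Section~\ref{s2}}\label{appA}

\begin{proof}[of Lemma~\ref{lem:tree}]
The charged nodes form a subtree in which each node's share is its charge. No node is charged more than its willingness to pay, so this subtree pays $P$.

Conversely, take a tree that pays $P$, and give it a new root if it is a single leaf. Attach all missing members to the root. By induction from the leaves, the willingness to pay of each original node is at least its original share.

Suppose that a node with original share $p$ and $k$ original children is charged $p'\le p$. Then $\WTP^k\ge p/k$, so $j^*\ge k$. An uncharged child has willingness to pay at most $\WTP^{j^*+1}<p'/(j^*+1)<p/k$. Hence every original child is charged, and its charge is at most $p/k$. By induction from the root, every original leaf is served. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:uncross}]
The first $j$ groups contain $b_1+\dots+b_j$ members of value at least $t_j/b_j$. So $v_{b_1+\dots+b_j}\ge t_j/b_j$, and the $j$-th interval pays $t_j$. \qed
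\end{proof}

\section{Missing Proofs for Section~\ref{s3}}\label{appB}

\begin{proof}[of Proposition~\ref{prop:cross}]
We saw that three levels attain the total value $24$. Suppose that a continuous hierarchy bids $P>20$, and charge it $P$. Each member pays either nothing or a unit fraction of $P$. By the values, these fractions are at most $\frac14,\frac16,\frac16,\frac16,\frac17,\frac17$. The bounds sum to $1+\frac1{28}$, so the fractions fall short of them by $\frac1{28}$ in total. Hence all members pay, and member $1$ pays exactly $\frac14$, because $\frac14-\frac15>\frac1{28}$.

After contracting nodes of degree one, the root therefore has degree $2$ or $4$. Its children are intervals, so some prefix of the members pays exactly $\frac12$. But the first two members pay at most $\frac5{12}$, and the first three pay at least $\frac7{12}-\frac1{28}>\frac12$. \qed
\end{proof}

\noindent{\bf Theorem~\ref{thm:three}.} (Restated) {\em $\Full_3$ is NP-complete.}

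\medskip
We first prove the two parts of Lemma~\ref{lem:bins}.

\begin{proof}[of Lemma~\ref{lem:bins}(a)]
If $k$ divides the denominator $m$ of a class, a {\em $k$-block} of the class is a flat group of $m/k$ of its members. Any $k$ disjoint $k$-blocks form a bin when placed under a common root. The spare member of $o$ counts as an $s_o$-block.

Fix a satisfying assignment, and choose one occurrence of a true literal in each clause. For each occurrence $o$, with clause $C$, variable $x$, $s=s_o$ and $q=q_o$, we build the following bins.
\begin{itemize}
\item If $o$ is not chosen, we build two bins. One has $s-1$ $s$-blocks of $C$ and the spare member of $o$. The other has $q-1$ $q$-blocks of $C$ and one $q$-block of $x$.
\item If $o$ is chosen, we build one bin from $sq$-blocks, taking $sq-s-q$ of them from $C$ and $s+q$ from $x$.
\end{itemize}
Next, let $x$ be a variable whose true literal $\ell$ has $t\le3$ chosen occurrences. We build a bin from their $t$ spare members and $s_\ell-t$ $s_\ell$-blocks of $x$.

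Class $C$ supplies value $2-1/s_o-1/q_o$ for each unchosen occurrence, and one unit less for the chosen one. The total is $\mu_C$. Class $x$ supplies $1/q_o$ for each $o\in O(x)$, a further $t/s_\ell$ for the chosen occurrences, and $1-t/s_\ell$ in the last bin. The total is $\mu_x$. Each spare member is used once, so the bins partition $G_\varphi$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:bins}(b)]
We use the following elementary fact.
\begin{itemize}
\item[($*$)] If rationals with pairwise coprime denominators sum to an integer, then each of them is an integer.
\end{itemize}
Fix a partition into bins with no nodes of degree one, and give each bin price $1$. Treat each spare member and each added member as a class of its own. A node is {\em pure} if all leaves below it lie in one class, and {\em mixed} otherwise. A {\em piece} is a maximal pure node. Its share is $1/k$ for an integer $k$, which we call its {\em type}. The shares of the pieces of a class sum to the total value of the class. The proof has four parts.

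\medskip
\noindent{\em 1. The possible types.}
A piece of type $k>1$ has a mixed parent, all of whose children have share $1/k$. So $k$ divides the denominator of every leaf below that parent. In particular, $k$ divides the denominators of the piece's own class and of some other class.

By (F1) and (F3), the greatest common divisor of $m_C$ and the denominator of any other class divides $s_oq_o$ for a single $o\in O(C)$. By (F1), the greatest common divisor of $m_x$ and the denominator of any other class is $1$ or divides $s_oq_o$ for a single $o\in O(x)$. Hence each piece of a clause or variable class has type $1$, $s_o$, $q_o$ or $s_oq_o$, where $o$ is an occurrence of that clause or variable.

\medskip
\noindent{\em 2. Every clause chooses an occurrence.}
Fix a clause $C$. For $o\in O(C)$, let $y_o$ be the total share of the pieces of $C$ of type $s_o$, $q_o$ or $s_oq_o$. By the definition of $\mu_C$, the $|C|$ positive numbers $y_o+1/s_o+1/q_o$ sum to $2|C|-1$ minus the number of pieces of $C$ of type $1$. By ($*$) they are integers, so one of them equals $1$. We choose such an occurrence $o$. Writing $s=s_o$ and $q=q_o$, we have
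\[ y_o=1-\frac1s-\frac1q . \]
If $C$ had no piece of type $sq$, this would give $a/s+b/q=1$ with integers $a,b\ge1$, which ($*$) rules out. So $C$ has a piece of type $sq$. Let $u$ be its parent.

\medskip
\noindent{\em 3. The variable pays for a chosen occurrence.}
Let $x$ be the variable of $o$. Only the classes $C$ and $x$ have denominators divisible by $q$, so the leaves below the mixed node $u$ come from exactly these two classes.

If $u$ had a mixed child, the children of that child would have share $1/k$ for a proper multiple $k$ of $sq$ that divides both $m_C$ and $m_x$. This is impossible, since $\gcd(m_C,m_x)=sq$. So all children of $u$ are pieces of type $sq$, and at least one belongs to $x$.

That piece is not a leaf, because $m_x>sq$. As a bin has height at most two, $u$ is the root of its bin and has share $1$. The pieces of $C$ below $u$ have total share at most $y_o$. Therefore
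\begin{equation}\label{eq:chosen}
\text{the pieces of $x$ of type $s_oq_o$ have total share at least } \frac1{s_o}+\frac1{q_o}.
\end{equation}

\medskip
\noindent{\em 4. The choices are consistent.}
Fix a variable $x$. For any $o\in O(x)$, let $w_o$ be the total share of the pieces of $x$ of type $q_o$ or $s_oq_o$. The number $w_o-1/q_o$ is a multiple of $1/(s_oq_o)$. It also equals $\mu_x-1/q_o$ minus the shares of the other pieces of $x$, so its denominator is prime to $q_o$. Hence it is a multiple of $1/s_o$. It is at least $-1/q_o>-1/s_o$, so it is nonnegative.

For each literal $\ell$ of $x$, put
\[ z_\ell=\sum_{o\in O(\ell)}\Big(w_o-\frac1{q_o}\Big)+\big(\text{total share of the pieces of $x$ of type $s_\ell$}\big). \]
This is a nonnegative multiple of $1/s_\ell$. By the definition of $\mu_x$, the sum $z_{x^+}+z_{x^-}$ equals $1$ minus the number of pieces of $x$ of type $1$. By ($*$) both terms are integers, so at most one is positive.

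By \eqref{eq:chosen}, $z_\ell>0$ whenever an occurrence of $\ell$ is chosen. So no two chosen literals are complementary, and making them true satisfies $\varphi$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}]
A hierarchy is a certificate, so $\Full_3$ is in NP.

To obtain (F1)--(F3) we use Tovey's transformation \cite{Tovey}. Start from a 3-CNF formula with distinct variables in each clause. Replace each variable that has $k\ge2$ occurrences by copies $x_1,\dots,x_k$, one per occurrence, and add the clauses $x_j\vee\neg x_{j+1}$ with indices modulo $k$. This preserves satisfiability and gives (F1) and (F2). Two new clauses share no literal, two old clauses share no variable, and an old and a new clause share at most one variable. So (F3) holds.

Take a prime $P$ with $P_0<P\le2P_0$, and add $P-P_0$ members of value $1$ to $G_\varphi$. The total value is now $P$. If $\varphi$ is satisfiable, we place the $P_0$ bins of Lemma~\ref{lem:bins}(a) and the added members under a common root. This tree has height at most three and pays $P$.

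Conversely, suppose that a tree of height at most three, with no nodes of degree one, pays $P$. Then every member is a leaf whose share equals its value. For a member of value $1$, the degrees of its ancestors multiply to the prime $P$. So the root has degree $P$, and its subtrees are bins. By Lemma~\ref{lem:bins}(b), $\varphi$ is satisfiable. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:kls}]
We use the following facts from \cite[Theorem~3.2, Lemma~2.2, Propositions~3.3 and~4.3, Section~6]{KLS}. It is NP-complete to decide whether a tripartite graph, with $\nu$ vertices in each part and every vertex in one to three triangles, can be partitioned into triangles. Give the triangles $\Delta$ successive primes $p_\Delta>\max\{3,\nu\}$, and let $m_u=\prod_{\Delta\ni u}p_\Delta$. For each vertex $u$, list the modulus $\nu m_u$ once and the modulus $3\nu m_u$ exactly $m_u-3$ times. This list has polynomial length in unary, and its reciprocals sum to $1$. If $\mathbb Z$ can be partitioned into residue classes with these moduli, then the graph has a partition into triangles.

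Take the reciprocals as values. In a tree of any height that pays $1$, every member is a leaf whose share equals its value. Assign $\mathbb Z$ to the root, and at each node of degree $k$ split its residue class modulo $m$ into $k$ classes modulo $km$. The leaves then partition $\mathbb Z$ with the listed moduli, so the graph has a partition into triangles.

Conversely, given such a partition, the schedule in \cite{KLS} can be written as a tree of height at most four. The root has one child for each triangle $\Delta$ of the partition, and this child has $p_\Delta$ children.
\begin{itemize}
\item Three of them correspond to the vertices $u\in\Delta$. The one for $u$ has $m_u/p_\Delta$ children: the member of value $1/(\nu m_u)$, and flat groups of three members of value $1/(3\nu m_u)$.
\item Each of the other $p_\Delta-3$ has three children: for each $u\in\Delta$, a flat group of $m_u/p_\Delta$ members of value $1/(3\nu m_u)$.
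\end{itemize}
This uses $3(m_u/p_\Delta-1)+(p_\Delta-3)m_u/p_\Delta=m_u-3$ of the smaller members of $u$. Every share equals the corresponding value, so the tree pays $1$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:strong}]
Take an instance of $\Full_d$ with total value $P$, and let $M=\max_i m_i$. Put $B=2PM^2$ and $v_i'=\lceil B/m_i\rceil$. A tree that pays $P$ under $v$ pays $BP$ under $v'$.

Conversely, suppose that a tree pays more than $BP-B/(2M)$ under $v'$. If $k$ is the product of the degrees above leaf $i$, then
\[ k>\frac{BP-B/(2M)}{B/m_i+1}\ge\Big(Pm_i-\frac12\Big)\Big(1-\frac{m_i}{B}\Big)\ge Pm_i-1 . \]
So $k\ge Pm_i$, and the tree pays $P$ under $v$.

Hence, under $v'$, it is NP-hard to distinguish $\opt_d\ge BP$ from $\opt_d\le(1-\frac1{2PM})BP$. Both claims follow because $B$, $P$ and $M$ are polynomially bounded. \qed
\end{proof}

\section{Missing Proofs for Section~\ref{s4}}\label{appC}

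\begin{proof}[of Theorem~\ref{thm:access}]
By Lemma~\ref{lem:tree}, $\acc_d(P)$ is the largest number of leaves of a tree of height at most $d$ that pays $P$.

\medskip
\noindent{\em (a) Two levels.}
Such a tree consists of $k$ flat groups that pay $P/k$ each. By Lemma~\ref{lem:uncross}, we may take them to be consecutive intervals starting from member $1$.

Fix $k\in[n]$. Call $(0,0)$ reachable, and call $(i,j)$ reachable if some $(i',j-1)$ with $i'<i$ is reachable and $(i-i')v_i\ge P/k$. All reachable pairs are found with $O(n^3)$ operations. We return the largest $i$, over all $k$, for which $(i,k)$ is reachable, together with its intervals.

\medskip
\noindent{\em (b) Three levels.}
Let $P=P_0+2$ and $n_1=|G_\varphi|+1$. Choose a prime $a\ge P(n_1+4)$ of polynomial size that exceeds every $q_o$, and put $Q=a^{\lceil2/\gamma\rceil}\ge a^2$. Add to $G_\varphi$:
\begin{itemize}
\item a {\em rich member} of value $2P$;
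\item $a-1$ members of value $1/a$;
\item a {\em crowd} of $Q$ members of value $1/(aQ)$.
\end{itemize}
Apart from the rich member, the total value is $P-1$. The number of members outside the crowd is $n_0=n_1+a-1\le2a\le a^2\le n^\gamma$.

Suppose that $\varphi$ is satisfiable. The members of value $1/a$ form a bin together with the crowd, taken as one flat group. We place this bin, the $P_0$ bins of Lemma~\ref{lem:bins}(a) and the rich member under a common root. The tree pays $P$, so $\acc_3(P)=n$.

Conversely, suppose that $\acc_3(P)>n^\gamma$. Then some tree of height at most three, with no nodes of degree one, pays $P$ and contains a crowd member $c$. Let $k$ be the degree of its root, and let $u$ be the child of the root that contains $c$. We claim that $k\ge P$.

If not, $u$ has share at least $P/(P-1)>1+1/P$, so $u\ne c$. The child of $u$ that contains $c$ is a flat group. So its share, and hence the share of every child of $u$, is at most $(Q+n_0)/(aQ)$. At most $n_0$ children of $u$ contain a member outside the crowd, and the other children have total share at most $1/a$. The share of $u$ is therefore at most
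\[ \frac{n_0(Q+n_0)}{aQ}+\frac1a=1+\frac{n_1}{a}+\frac{n_0^2}{aQ}\le1+\frac{n_1+4}{a}\le1+\frac1P , \]
a contradiction.

So the rich member pays at most $P/k\le1$. The others can pay at most $P-1$, so equality holds throughout. That is, $k=P$, the rich member is a child of the root, and every other member pays exactly its value. The other subtrees of the root are then bins, and $\varphi$ is satisfiable by Lemma~\ref{lem:bins}(b).

\medskip
\noindent{\em (c) Four or more levels.}
Take an instance of $\Full_{d-1}$ with total value $V$, where $\infty-1=\infty$. This problem is NP-hard by Theorem~\ref{thm:three} or Proposition~\ref{prop:kls}. Add a rich member of value $3V$, and let $P=2V$. If a tree of height at most $d-1$ on the old members pays $V$, it contains all of them. Joining it with the rich member under a new root gives $\acc_d(P)=n$.

Conversely, take a tree of height at most $d$ that pays $P$, has at least two leaves and has no nodes of degree one. The rich member pays at most $P/2=V$, and so do all the others together. Hence the rich member pays exactly $V$ and is one of two children of the root. The other child is a tree of height at most $d-1$ that pays $V$. So a no-instance has $\acc_d(P)=1$. \qed
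\end{proof}

\section{Missing Proofs for Section~\ref{s5}}\label{appD}

Throughout this appendix, $\eps=1/E$ for an integer $E\ge10$. We prove the ratios $1-6\eps$ and $1-8\eps$, and the theorems follow by rescaling $\eps$. Both algorithms try the {\em candidate prices} $v_1(1+\eps)^j$, $j\in\mathbb Z$, that lie in $[v_1/4,nv_1]$. They return the tree found for the highest price, extended by Lemma~\ref{lem:tree}.

\subsection{A Fixed Number of Levels}

Let $L=1+\lfloor\log_{1+\eps}(n/\eps)\rfloor$ and $K=LE^2$.

\begin{lemma}\label{lem:twolevel}
Suppose that at most $n$ members have total value $V$, and each has value at most $V/K$. Then some tree on these members, of height at most two and root degree at most $K$, pays $(1-4\eps)V$.
\end{lemma}

\begin{proof}
Discard the values below $\eps V/n$. Round the others down to the form $(\eps V/n)(1+\eps)^j$ with $0\le j<L$. The rounded total is at least $(1-2\eps)V$.

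Put $t=\eps V/L$, so that every value is at most $\eps t$. From the members with rounded value $w$, form as many flat groups of size $\lceil t/w\rceil$ as possible. Each group pays $t$ and has rounded total at most $(1+\eps)t$. Less than $t$ is left over for each $w$, and so less than $\eps V$ in all.

The number $g$ of groups thus satisfies $gt\ge(1-3\eps)V/(1+\eps)\ge(1-4\eps)V$ and $g\le V/t\le K$. We place the groups under a common root. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fixed}]
A {\em skeleton} is a rooted tree of height at most $d-1$ with degrees at most $K$, whose leaves are to be replaced by flat groups.

\medskip
\noindent{\em 1. A good skeleton exists.}
Take a tree of height at most $d$ that pays $\opt_d$. Consider each topmost node that has height at least two and degree greater than $K$. If its share is $V$, its leaves have shares at most $V/K$. Apply Lemma~\ref{lem:twolevel} with these shares as values, and replace the node's subtree by the result.

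The new tree has height at most $d$ and pays $(1-4\eps)\opt_d$. All its nodes of height at least two have degree at most $K$. Cutting it at the maximal nodes of height at most one leaves a skeleton, which we call {\em good}.

\medskip
\noindent{\em 2. Enumerating profiles.}
Let $\delta=\eps/d$ and $e(k)=\lfloor\log_{1+\delta}k\rfloor$. The {\em exponent} $e$ of a skeleton leaf is the sum of $e(k)$ over the degrees $k$ of its proper ancestors. The product of those degrees lies between $(1+\delta)^e$ and $(1+\delta)^{e+d}$, and $e\le X:=\lfloor d\log_{1+\delta}K\rfloor$.

The {\em profile} of a skeleton is the vector $\pi=(\pi_0,\dots,\pi_X)$ that counts its leaves by exponent. It lies in $\{0,\dots,K^d\}^{X+1}$, a set of size $Z=\exp(O(d^3E\log^2K))$.

A profile of height at most $h+1$ is either the profile of a single leaf, or a sum of $k\le K$ profiles of height at most $h$ with all indices shifted by $e(k)$. Forming these sums one term at a time, we list all profiles, each with one skeleton, in $Z^{O(1)}$ operations.

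\medskip
\noindent{\em 3. Testing profiles.}
Fix a price $P$. Let $F(\pi)$ be the least $i$ such that $[i]$ contains disjoint flat groups of which, for each $e$, a designated $\pi_e$ pay $P(1+\delta)^{-e}$. Put $F(\pi)=\infty$ if there is no such $i$. Then $F(0)=0$. For $\pi\ne0$, writing $\pi^{-e}$ for $\pi$ with its $e$-th entry decreased by one, we claim that
\[ F(\pi)=\min_{e:\,\pi_e>0}\ \min\big\{i\le n \;\big|\; i>F(\pi^{-e}),\ (i-F(\pi^{-e}))\,v_i\ge P(1+\delta)^{-e}\big\}. \]
The right side is attained by appending one interval to a solution for $\pi^{-e}$. Conversely, by Lemma~\ref{lem:uncross}, some optimal solution consists of consecutive intervals. If the last one has exponent $e$, it can be moved left to start just after member $F(\pi^{-e})$, which does not decrease its values. This proves the claim, so all values of $F$ are found in $nZ^{O(1)}$ operations.

\medskip
\noindent{\em 4. The guarantee.}
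If a profile has $F(\pi)<\infty$, attaching the groups to its skeleton gives a tree of height at most $d$ that pays $P$. The profile of the good skeleton has $F(\pi)<\infty$ whenever $P\le(1-4\eps)(1+\delta)^{-d}\opt_d$. Since $(1+\delta)^{-d}\ge1-\eps$, some such candidate price is at least $(1-6\eps)\opt_d$.

There are $O(Z)$ candidate prices, and $\log K=O(\log\log(n+2)+\log E)$. This gives the stated number of operations. \qed
\end{proof}

\subsection{An Unrestricted Number of Levels}

\begin{lemma}\label{lem:binary}
Suppose that some members have total value at least $(1+\eps)^2p$, and each has value at most $\eps^3p$. Then a tree on these members with degrees at most $E^2$ pays $p$, and it can be found in polynomial time.
\end{lemma}

\begin{proof}
Put $t=\eps^2p$, so that every value is at most $t/E$. Consider the integers $j2^h$ with $E\le j<2E$ and $h\ge0$. In increasing order they start at $E$, and consecutive ones have ratio at most $1+\eps$. So we can round each value down to the form $t/(j2^h)$ and keep a total of at least $(1+\eps)p=(E^2+E)t$.

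Fix $j$, and go through its members in non-increasing order of rounded value. The number $t/j$ and all earlier rounded values are integer multiples of the current one. So the running total never jumps over a multiple of $t/j$. This cuts the members into sets of rounded total exactly $t/j$, and one remainder.

In such a set with more than one element, the two smallest rounded values are equal. Merging them and repeating gives a binary tree that pays $t/j$. Any $j$ of these trees pay $t$ under a common node. Less than $t$ is left over for each of the $E$ choices of $j$, so we obtain at least $E^2$ nodes that pay $t$. We place $E^2$ of them under a root. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:unbounded}]
We use the parameters
\[ D=4E^3,\quad A=2DE^3,\quad J=\lceil\log_{1+\eps}D\rceil,\quad R=JA^2E,\quad W=RDA, \]
all of which are polynomially bounded in $E$.

\medskip
\noindent{\em 1. The algorithm.}
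Fix a candidate price $P$. A {\em state} $(i,S)$ describes a partial tree in which members $1,\dots,i$ have been placed, and $S$ is the multiset of amounts owed by the {\em open} nodes. We require $|S|\le W$. Each element of $S$ must be $P$ divided by a product of at most $n$ integers from $[2,W]$. So there are $(n+1)^{O(W^2)}$ states. The initial state is $(0,\{P\})$, and there are two kinds of moves.
\begin{itemize}
\item {\em Split:} replace some $p\in S$ by $k$ copies of $p/k$, where $2\le k\le W$.
\item {\em Place:} remove some $p\in S$ with $p\le v_{i+1}$, and increase $i$ by one.
\end{itemize}
Write $\Sigma S$ for the sum of $S$. A state is {\em final} if $S=\emptyset$ or
\[ \sum_{j>i}\min\{v_j,\ \eps^3\min S\}\ \ge\ (1+\eps)^3\,\Sigma S . \]
The algorithm searches the state graph for a reachable final state.

If it finds one with $S\ne\emptyset$, it caps the remaining values at $\eps^3\min S$. It then hands members to each $p\in S$ until their capped total first reaches $(1+\eps)^2p$. This uses at most $(1+\eps)^2p+\eps^3p\le(1+\eps)^3p$, so the members suffice. Lemma~\ref{lem:binary} completes every open node, and the resulting tree pays $P$.

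Let $P_1=\opt_\infty/(1+\eps)^2$. Some candidate price is $P=\lambda P_1$ with
\[ 1/2\le(1+\eps)^{-6}\le\lambda\le(1+\eps)^{-5}. \]
This price is at least $(1-8\eps)\opt_\infty$, so it remains to show that a final state is reachable for it.

\medskip
\noindent{\em 2. A reference tree with bounded degrees.}
Take a tree that pays $\opt_\infty$, and consider each topmost node of degree greater than $D$. If its share is $p$, its leaves have shares at most $p/D\le\eps^3p/(1+\eps)^2$. By Lemma~\ref{lem:binary}, with shares as values, we can replace its subtree by one that pays $p/(1+\eps)^2$ and has degrees at most $D$. After contracting nodes of degree one, we have a tree $\mathcal T$ that pays $P_1$, with degrees at most $D$ and height at most $n-1$.

From now on, ``share'' refers to $\mathcal T$ at price $P_1$. In a state, an open node of $\mathcal T$ owes $\lambda$ times its share. Let $r_1\ge\dots\ge r_m$ be the shares of the leaves. Since $v_j\ge r_j$, we may assume that member $j$ sits at the leaf with share $r_j$. Put $T_j=r_{j+1}+\dots+r_m$. Let $i\ge0$ be the least index with $T_i>Rr_{i+1}$, and let $i=m$ if there is none.

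\medskip
\noindent{\em 3. Following the reference tree.}
We can place the members $j=1,\dots,i$ in turn, each time splitting only the nodes on the path to leaf $j$. While member $j$ is being placed, every open node is the root or a child of an ancestor of one of the leaves $1,\dots,j$. So its share is at least $r_j$. The open shares sum to $T_{j-1}\le Rr_j$, so at most $R$ nodes are open. If $i=m$, we reach $S=\emptyset$ and are done.

Otherwise put $\tau=r_{i+1}$ and $\sigma=A\tau$, and note that $\sigma\le R\tau<T_i\le P_1$. Call leaf $j$ {\em small} if $j>i$. Call a leaf $j\le i$ {\em large} if $r_j>\sigma$, and {\em medium} otherwise.

We claim that a state $(i',S)$ is final whenever
\begin{equation}\label{eq:final}
i'\le i,\qquad p\ge\lambda\sigma/D\ \text{ for all } p\in S,\qquad \Sigma S\le(1+\eps)^{-3}T_i .
\end{equation}
Indeed, if $S\ne\emptyset$, the cap $\eps^3\min S$ is at least $\eps^3A\tau/(2D)=\tau$. So each small member $j$ keeps a capped value of at least $r_j$, and these shares sum to $T_i$.

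Let $h$ be the number of large leaves, and follow $\mathcal T$ only until they have been placed. All open nodes then have shares greater than $\sigma$. If there are no medium leaves, then $h=i$ and $\Sigma S=\lambda T_i$, so \eqref{eq:final} holds.

\medskip
\noindent{\em 4. Regrouping the medium members.}
Now suppose that $h<i$. Then $T_h\le Rr_{h+1}\le R\sigma$. A {\em cell} is a maximal node of $\mathcal T$ with share at most $\sigma$. The root is not a cell, so every cell has share greater than $\sigma/D$. The cells partition the medium and small leaves, so there are at most $RD$ of them. We split along $\mathcal T$ until the open nodes are exactly the cells.

For $g\in[J]$, put $\rho_g=\sigma(1+\eps)^{-g}$. A cell has {\em tier} $g$ if its share lies in $(\rho_g,(1+\eps)\rho_g]$. Every cell has a tier, and a cell of tier $g$ owes at most $(1+\eps)^{-4}\rho_g$.

A medium leaf has share at least $\tau$, so it holds a fraction $1/k$ of its cell's share for some integer $k\le A$. If the cell has tier $g$, we say that the member has {\em kind} $(g,k)$. Its value is at least $\rho_g/k$. Hence any $k$ members of kind $(g,k)$ can pay for any cell of tier $g$ as a flat group.

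Let $n_{gk}$ be the number of members of kind $(g,k)$. They provide $b_g=\sum_k\lfloor n_{gk}/k\rfloor$ such groups for tier $g$. Let $c_g$ be the number of cells of tier $g$, and let $U_g$ be the total share of the small leaves in them, so that $\sum_gU_g=T_i$. In each cell, the fractions held by the leaves sum to one. Therefore
\[ \sum_k\frac{n_{gk}}k\ \le\ c_g\ \le\ \sum_k\frac{n_{gk}}k+\frac{U_g}{\rho_g},
\qquad\text{and so}\qquad 0\le c_g-b_g\le A+\frac{U_g}{\rho_g}. \]

Assign the $b_g$ groups to distinct cells of tier $g$. Split each of these cells into as many parts as its group has members, with no move if the group has one member. At most $RDA=W$ nodes are now open, and each has been produced by at most $n$ splits.

The parts can be paid by distinct medium members. So, taken in non-increasing order, they can be paid by the members $h+1,h+2,\dots$. Placing these members leads to a state $(i',S)$ with $i'\le i$, in which the open nodes are the unassigned cells. Since $JA\sigma=JA^2\tau=\eps R\tau<\eps T_i$, we have
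\[ \Sigma S\le(1+\eps)^{-4}\sum_{g\in[J]}(A\rho_g+U_g)\le(1+\eps)^{-4}(JA\sigma+T_i)\le(1+\eps)^{-3}T_i . \]
So \eqref{eq:final} holds, the state is final, and Theorem~\ref{thm:unbounded} follows. \qed
\end{proof}

\end{document}
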